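# Can Polysemanticity Be Avoided? Heavy-Tailed Noise Mixes Every Neuron at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Polysemanticity is usually attributed either to a shortage of neurons or to accidents of initialization. These explanations suggest two remedies: widen the network, or steer its training. We prove that a third cause survives both. We study the noisy ReLU autoencoder of Lecomte et al. (2023), with $n$ features and $m>n$ neurons. The hidden noise is a non-Gaussian scale mixture of Gaussians, such as Laplace noise, and its standard deviation is a small constant times $1/n$. At **every local minimum**, for **every width**, **every neuron** responds to at least $(1/9-o(1))n$ features, as counted by participation ratio. When $m\gg n$, all but boundedly many features are carried by all neurons, with weights of order at least $1/\sqrt m$. We also determine the performance–polysemanticity tradeoff in this model. Allowing $p$ features per neuron costs an excess loss asymptotic to $\gamma n/(mp)$, for an explicit $\gamma$. A monosemantic network therefore needs about $n$ times as many neurons as an unconstrained one to perform equally well.

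## 1. Introduction

A neuron is *polysemantic* when it responds to several unrelated features, which makes it hard to interpret in isolation. The standard explanation is capacity: a network with more features than neurons has to share them (Elhage et al., 2022; Scherlis et al., 2022).

Lecomte et al. (2023) argued that sharing also arises by chance. If training makes each of $n$ features choose one of $m$ neurons, then on the order of $n^2/m$ pairs choose the same one. Such *incidental* polysemanticity should disappear when $m\gg n^2$, and might be removed earlier by perturbing training. They close by asking how far polysemanticity can be avoided, and at what cost in performance.

### 1.1 A third origin story

We answer both questions in their noise model, for a broad class of heavy-tailed noise.

Suppose that each neuron occasionally suffers an unusually large fluctuation. An output that reads from one neuron inherits these bursts and fires when it should be silent. An output that reads from many neurons averages them away. So each feature benefits from spreading over the whole layer. Extra neurons do not separate the features, because every feature benefits from those neurons too.

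We show that this preference governs the entire landscape.

- **Polysemanticity is unavoidable at local minima** (Theorem 1). No width leaves room for a single monosemantic neuron.
- **Width and polysemanticity trade off exactly** (Theorem 3). To leading order, the best excess loss depends on them only through their product.
- **The tails and the size of the noise both matter** (Propositions 4 and 5). Bounded noise of the same size has monosemantic optima. Much larger heavy-tailed noise makes some features localize again.

The idea that kurtosis acts through the fourth norm of the encodings is due to Lecomte et al. Following Bricken et al. (2023) on noise-induced sparsity, they derive such a term from one SGD step, assuming that wrong outputs never fire. Our effect comes from those wrong outputs. It is present in the expected loss and does not involve a learning rate.

Johnston et al. (2020) and Marshall and Kirchner (2024) argue that mixed codes are robust to noise, but do not characterize the local minima of a network. Mianjy et al. (2018) prove that dropout equalizes the norms of neurons in linear autoencoders, which is compatible with monosemanticity. Mencattini et al. (2026) obtain a tradeoff for sparse autoencoders that is driven by co-occurring features. Our features never co-occur.

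Section 2 describes the local minima, Section 3 the tradeoff, and Section 4 other kinds of noise. The longer proofs are in the appendices, along with an extension of the key inequality to deep networks.

## 2. Unavoidable polysemanticity from heavy-tailed noise

### 2.1 Network and noise

The network has tied weights $W\in\mathbb R^{n\times m}$ and no biases. Row $W_j$ encodes feature $j$, and $W_{jk}$ is the response of neuron $k$ to that feature. As in Section 3 of Lecomte et al., the inputs are the basis vectors and the loss is

$$
L(W)=\sum_{i=1}^n\mathbb E\,\big\|\operatorname{ReLU}\big(W(W^{\mathsf T}e_i+\xi)\big)-e_i\big\|^2 .
$$

We take
$$\xi_k=\sigma\sqrt{S_k}\,Z_k,$$
where the $Z_k$ are standard normal, the $S_k>0$ are identically distributed, and all are independent. We assume $\mathbb ES_k=1$ and $\nu:=\operatorname{Var}S_k\in(0,\infty)$. The noise then has variance $\sigma^2$ and excess kurtosis $3\nu$. This class contains Laplace noise, logistic noise, and Student noise with more than four degrees of freedom (Andrews and Mallows, 1974). It also contains laws arbitrarily close to Gaussian.

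Put $\mu=\mathbb E|\xi_1|/\sigma\le\sqrt{2/\pi}$. Until Section 4,
$$\sigma=\tau/n,\qquad 0<\tau\le\mu/2 .$$
This is the scale at which noise competes with the available margin, since $n$ unit vectors cannot have all their inner products below $-1/(n-1)$.

The law of $S_k$ and the number $\tau$ are fixed, and constants $c,C>0$ may depend on them. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in the other quantities, including $m$. We write

$$
G=WW^{\mathsf T},\quad x_{jk}=W_{jk}^2,\quad A_k=\sum_jx_{jk},\quad B_k=\sum_jx_{jk}^2,\quad R_j=\sum_kx_{jk}^2 .
$$

We measure the polysemanticity of neuron $k$ by its participation ratio
$$\operatorname{poly}_k=A_k^2/B_k,$$
which we set to $0$ for a dead neuron. It equals $p$ if the neuron responds with equal magnitude to exactly $p$ features. It never exceeds the number of nonzero responses.

### 2.2 Loss and possible solutions

Conditional on $S$, the noise $X_j=W_j\cdot\xi$ reaching output $j$ is Gaussian with variance $V_j=\sigma^2\sum_kS_kx_{jk}$. Define
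$$f(g,v)=\mathbb E(g+\sqrt vZ)_+^2,\qquad h(g,v)=\mathbb E\big((g+\sqrt vZ)_+-1\big)^2 .$$
Then

$$
L=\sum_j\mathbb E\,H_j(V_j),\qquad H_j(v)=h(G_{jj},v)+\sum_{i\ne j}f(G_{ij},v). \tag{1}
$$

We call the $f$ terms *interference*. Negative inner products reduce interference, so a natural candidate is a centered regular simplex. One such simplex has rows proportional to $e_j-\mathbf 1/n$. It has $\operatorname{poly}_k=1+o(1)$ on every live neuron, so it is monosemantic for our purposes.

Gaussian noise cannot distinguish this code from its rotations. Our noise can. For $g<0$, the function $f(g,v)$ is convex in $v$, so fluctuations of $V_j$ are costly, and $\operatorname{Var}V_j=\nu\sigma^4R_j$ is smallest for a spread-out encoding. Comparisons of this kind are standard for Gaussian mixtures (Eskenazis et al., 2018).

### 2.3 Every neuron takes a share

**Theorem 1.** *For every $\varepsilon>0$ there are $n_0$ and $C_\varepsilon$ such that the following holds for all $n\ge n_0$, all $m>n$, and every local minimum $W$ of $L$.*

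*(a) The encodings are close to a regular simplex: $|G_{jj}-1|\le\varepsilon$ and $|nG_{ij}+1|\le\varepsilon$ for all $i\ne j$.*

*(b) Every neuron $k$ satisfies*
$$\operatorname{poly}_k\ge\left(\tfrac19-\varepsilon\right)n .$$

*(c) Every feature $j$, with at most $C_\varepsilon$ exceptions, satisfies*
$$m\,W_{jk}^2\ \ge\ \frac13-\frac{9n}{4m}-\varepsilon\qquad\text{for every neuron }k .$$

Local minima exist because $L$ is continuous and coercive. The root mean square entry of an encoding is about $1/\sqrt m$. So in a wide network, (c) says that even the weakest response to a feature is at least about $1/\sqrt3$ of this typical size. A randomly rotated code does not have this property.

The proof uses only that the rows are nonzero, the gradient vanishes, and the Hessian is positive semidefinite. Any critical point with nonzero rows that violates the conclusions is therefore a strict saddle, the kind of point that gradient methods generically avoid (Lee et al., 2016).

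### 2.4 Rotating two neurons

**Why can two neurons not specialize?** Rotating the hidden layer preserves $G$, and hence the functions $H_j$. It changes only the $V_j$. If two neurons serve disjoint sets of features, a small rotation between them lowers the variance of the $V_j$ involved. The next lemma makes this quantitative. Pairwise rotations are classical in independent component analysis (Comon, 1994), and local extrema of entrywise norms on the orthogonal group were studied by Banica and Nechita (2013).

**Lemma 2.** *Let $H_1,\dots,H_n$ be $C^2$ with bounded second derivatives. Suppose that $Q=I$ locally minimizes $\sum_j\mathbb EH_j(V_j(WQ))$ over orthogonal $Q$. For $k\ne l$, put*
$$D=S_k-S_l,\qquad V_j^\theta=V_j-\theta\sigma^2D(x_{jk}-x_{jl}).$$
*Suppose that there are $\lambda_j>0$ and $K\ge1$ with*
$$\lambda_j\le\mathbb E[D^2H_j''(V_j^\theta)]\le K\lambda_j\qquad\text{for all }j,\ k\ne l,\ \theta\in[0,1].$$
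*Then every neuron $k$ satisfies*

$$
m\sum_j\lambda_jx_{jk}^2+\sum_j\lambda_jR_j\le(4K+2)\sum_j\lambda_jG_{jj}x_{jk}. \tag{2}
$$

*Proof.* Rotate columns $k,l$ by an angle $t$. At $t=0$,
$$\dot V_j=2\sigma^2DW_{jk}W_{jl},\qquad \ddot V_j=-2\sigma^2D(x_{jk}-x_{jl}).$$
Swapping $S_k$ and $S_l$ sends $(D,V_j)$ to $(-D,V_j^1)$ and preserves their law. Hence
$$\mathbb E[DH_j'(V_j)]=\tfrac12\sigma^2(x_{jk}-x_{jl})\int_0^1\mathbb E[D^2H_j''(V_j^\theta)]\,d\theta .$$
The second derivative of the objective is $\sum_j\mathbb E[H_j''\dot V_j^2+H_j'\ddot V_j]$. Since it is nonnegative,
$$\sum_j\lambda_j(x_{jk}-x_{jl})^2\le4K\sum_j\lambda_jx_{jk}x_{jl}.$$
This is also true for $l=k$. Expand the square and sum over $l$. ∎

**Where does the $1/9$ come from?** Suppose the $\lambda_j$ are equal, $K=1$, and the rows have unit length. Then $R_j\ge1/m$, so (2) gives
$$2\sqrt{nB_k}\le mB_k+n/m\le6A_k .$$
Thus $\operatorname{poly}_k\ge n/9$, and the width has cancelled.

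The main work is to show that these suppositions hold asymptotically at an arbitrary local minimum. A priori, some inner products could be positive, and then $H_j$ need not even be convex. Appendix B rules this out and proves Theorem 1.

## 3. The price of monosemanticity

Let $L_0$ be the least loss of a centered regular simplex, of any radius, under *Gaussian* noise of variance $\sigma^2$. It does not depend on $m$. Let $\varphi$ be the standard normal density, and put
$$\gamma=\frac{\nu\tau}{4}\,\varphi(1/\tau).$$

**Theorem 3.** *Let $n\to\infty$, with $m\ge2n$, $1\le p\le n$ and $mp/n\to\infty$.*

*(a) Every $W$ with $\max_k\operatorname{poly}_k\le p$ satisfies*
$$L(W)\ge L_0+(\gamma-o(1))\frac n{mp}.$$

*(b) Suppose that $p$ is an integer, and that $p=o(n)$ or $p=n$. Then some $W$ with $\max_k\operatorname{poly}_k\le(1+o(1))p$ satisfies*
$$L(W)\le L_0+(\gamma+o(1))\frac n{mp}.$$

The proof is in Appendix C. The quantity $mp/n$ is the number of neurons available to each feature. The codes in (b) are centered blocks of Hadamard matrices.

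Taking $p=n$, the unconstrained optimum is $L_0+(\gamma+o(1))/m$. To match it with at most $p$ features per neuron requires width at least $(1-o(1))mn/p$. In particular, **a monosemantic network needs about $2n^2$ neurons to match the best network with $2n$ neurons**.

The two theorems together describe very wide networks. When $m\gg n$, monosemantic codes come within $o(1)$ of the optimal loss. Nevertheless, no local minimum has even one monosemantic neuron.

## 4. Comparing heavy tails, bounded noise and large noise

Bounded noise, which includes the bipolar noise studied by Lecomte et al., has the opposite effect at the same scale. It acts as a hard $\ell_1$ constraint.

**Proposition 4.** *Let the $\xi_k$ be i.i.d. and symmetric, with variance $\sigma^2$ and essential supremum $b\sigma$. Let $\sigma=\tau/n$, where $b$ and $\tau>0$ are fixed and $b\tau<1/2$. For large $n$ and every $m\ge n$, a monosemantic simplex is a global minimizer. Moreover, every global minimizer satisfies*
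$$\frac1n\sum_j\|W_j\|_1\le\frac{1+o(1)}{b\tau}.$$

It is tempting to conclude that the sign of the kurtosis decides everything. It does not, and some restriction on $n\sigma$ in Theorem 1 is necessary.

**Proposition 5.** *Take the noise of Section 2.1, but let $n\sigma\to\infty$ and $n\sigma^2\to0$, with $m>n$. At every global minimizer, at least $cn$ features have a weight of magnitude at least $c$. The neurons carrying these weights have $\operatorname{poly}_k=o(n)$.*

The reason is a breaking of symmetry. Localized and distributed features receive noise with different mean absolute values. One shared neuron can exploit this difference to lower the interference. Both propositions are proved in Appendix D.

## 5. Discussion and future work

Polysemanticity can occur with ample capacity and still not be an accident. Lecomte et al. suggest duplicating a polysemantic neuron, perturbing the copies and resuming training. Under heavy-tailed noise, any local minimum reached afterwards again satisfies Theorem 1, and so both copies are polysemantic. A remedy has to change the objective, the architecture or the noise, or stop short of a local minimum.

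They also ask whether the cause of polysemanticity can be read from the final weights. Theorem 1(c) gives a necessary signature for the cause studied here: the weights of a wide network avoid an interval around zero. Winner-take-all dynamics instead concentrate weights at zero.

Our results have limits. Theorem 1 is asymptotic in $n$, and we have not estimated $n_0$ or optimized the constant $1/9$. The negative curvature at monosemantic codes can be very small, and we prove no bound on training time. Appendix A extends the mechanism to other networks under a curvature condition, but whether it matters in large trained models is an empirical question.

## 6. Impact statement

This is a theoretical study of when individual neurons can be interpreted. We foresee no direct harmful use.

## Appendix A. Generality of the mechanism

Lemma 2 uses neither tied weights nor basis-vector inputs. Consider any finite dataset and any encoder that ends in a trainable linear map into $\mathbb R^m$. Add the noise $\xi$, then apply a trainable readout $W$ with biases. Let the loss be a sum of smooth losses $\ell$ over the outputs, possibly with weight decay.

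Rotating the encoder and the readout together changes only the $V_j$. If $u_j$ denotes the noiseless output, the heat equation gives
$$H_j''(v)=\tfrac14\mathbb E\,\ell^{(4)}(u_j+\sqrt vZ),$$
where the expectation includes the data.

Assume $S_k\le s_*$, so that only variances up to $v_*=s_*\sigma^2\max_jG_{jj}$ occur. Suppose each $H_j''$ is positive on $[0,v_*]$ and varies there by a factor at most $K$. Then Lemma 2 applies at every local minimum, with $\lambda_j=2\nu\min_{[0,v_*]}H_j''$.

Put $y_{jk}=mx_{jk}/G_{jj}$, and let $\langle\cdot\rangle$ average over the nonzero rows with weights proportional to $\lambda_jG_{jj}^2$. Inequality (2) gives $\langle y_{\cdot k}^2\rangle+1\le(4K+2)\langle y_{\cdot k}\rangle$. Hence
$$\frac{\langle y_{\cdot k}\rangle^2}{\langle y_{\cdot k}^2\rangle}\ge\frac1{(2K+1)^2}\qquad\text{for every neuron }k .$$
So every neuron drives a constant weighted fraction of the outputs, at any width and depth. Here are two examples.

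- For the Poisson loss $\ell(u)=e^u-yu$, we can take $K=e^{v_*/2}$.
- For sigmoid cross-entropy, suppose all noiseless predictions lie outside $(0.2,0.8)$. Then $\ell^{(4)}=\ell''(1-6\ell'')\ge0.04\,\ell''$ at those outputs. Also $|\ell^{(5)}(u+z)|\le Ce^{|z|}\ell''(u)$. So $K=1+O(\sqrt{v_*})$ for small $v_*$.

## Appendix B. Rigorous analysis of local minima

### B.1 Preliminaries

Let $\Phi$ be the standard normal distribution function. Differentiation gives
$$f_g=2\mathbb E(g+\sqrt vZ)_+,\qquad f_v=\Phi(g/\sqrt v),\qquad h_v=\Phi(g/\sqrt v)-v^{-1/2}\varphi(g/\sqrt v).$$
For $g$ in a compact subset of $(0,\infty)$, the function $h_v$ and each of its derivatives are bounded on $v>0$. For $g<0$,

$$
f_{vv}(g,v)=g^{-2}F(v/g^2),\qquad F(s)=\tfrac12s^{-3/2}\varphi(s^{-1/2}), \tag{3}
$$

and $F$ is positive, bounded and Lipschitz.

For a symmetric random variable $X$, $s\ge0$ and $g\in\mathbb R$, we have

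$$
s\,\mathbb E(X-s)_+\le\tfrac18\mathbb EX^2,\qquad \mathbb E(g+X)_+\ge\tfrac12(g+\mathbb E|X|), \tag{4}
$$

$$
0\le\mathbb E(g+X)_+^2-\tfrac12\mathbb EX^2-g\,\mathbb E|X|\le g^2. \tag{5}
$$

The first inequality follows from $s(X-s)_+\le X_+^2/4$. The others follow by taking tangents at $g=0$. Concavity of the square root gives $\mathbb E|X_j|\ge\mu\sigma\|W_j\|$.

**Lemma 6.** *The variables $T=\sum_aw_aS_a$, over all probability vectors $w$, are tight in $(0,\infty)$. The variables $U=\nu^{-1}\big(\sum_ac_a(S_a-1)\big)^2$, over all unit vectors $c$, have mean one and are uniformly integrable.*

*Proof.* Markov's inequality controls large $T$. If $T<\delta/2$, the indices with $S_a<\delta$ carry more than half the weight. This has probability at most $2\Pr(S_1<\delta)$.

For $U$, split $S_a-1$ into a bounded centered part and a centered part of arbitrarily small variance. The weighted sums of the first parts have uniformly bounded fourth moments, and those of the second parts have uniformly small variance. ∎

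We will use two consequences, which require no independence between $U$ and the other variable.

- **(U1)** There is a constant $\kappa$ such that $\mathbb E[U\mathbf 1\{1/\kappa\le T\le\kappa\}]\ge1/2$ for all such $U,T$.
- **(U2)** If $Y\to1$ in probability, then $\mathbb E[U\Lambda(Y)]=\Lambda(1)+o(1)$, uniformly over functions $\Lambda$ with a given bound and Lipschitz constant.

From now on $W$ is a local minimum and $n$ is large.

No row vanishes. Indeed, if $W_j=0$, replacing it by $\pm te_1$ changes the loss by $-t\,\mathbb E|\xi_1|+O(t^2)$ on average over the two signs. Consequently each $X_j$ has no atoms, which makes the interference terms $C^2$ near $W$. The $h$ terms are $C^2$ because the derivatives of $h$ up to second order are bounded.

Define a symmetric matrix $M$ and numbers $b_{jk}$ by
$$M_{ij}=\mathbb E(G_{ij}+X_i)_++\mathbb E(G_{ij}+X_j)_+\quad(i\ne j),$$
$$M_{jj}=\mathbb E\,h_g(G_{jj},V_j),\qquad b_{jk}=\sigma^2\mathbb E[S_kH_j'(V_j)].$$
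By (1), stationarity says

$$
(MW)_{jk}=-b_{jk}W_{jk}. \tag{6}
$$

Since $m>n$, there is a unit vector $u$ orthogonal to all rows. We perturb $W$ to $W+tzu^{\mathsf T}$, which changes $G$ by $t^2zz^{\mathsf T}$. This use of a spare direction comes from low-rank semidefinite programming (Burer and Monteiro, 2005), and also underlies simplex landscape results such as Zhu et al. (2021). The second-order condition gives

$$
N:=M+\operatorname{diag}(\omega)\succeq0,\qquad \omega_j=\frac12\frac{d^2}{dt^2}\Big|_{t=0}\mathbb E\,\phi_j(X_j+t\,u\cdot\xi), \tag{7}
$$

where $\phi_j(s)=((G_{jj}+s)_+-1)^2+\sum_{i\ne j}(G_{ij}+s)_+^2$. The function $\phi_j(s)-ns^2$ is concave, so $\omega_j\le n\sigma^2=\tau\sigma$.

### B.2 All inner products are negative

We have
$$M_{jj}=2(G_{jj}-1)\Pr(X_j>-G_{jj})+2\mathbb E[X_j\mathbf 1\{X_j>-G_{jj}\}].$$
The probability is at least $1/2$, and the last term lies in $[0,\sigma\sqrt{G_{jj}}]$. Since (7) gives $M_{jj}\ge-n\sigma^2$, it follows that $G_{jj}\ge1-\sigma-n\sigma^2$.

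The formulas for $f_v$ and $h_v$ show that $-1/(4G_{jj})\le H_j'\le n$. By (4),

$$
-M_{ij}G_{ij}\le\sigma^2(G_{ii}+G_{jj})/8\qquad(i\ne j). \tag{8}
$$

Taking the inner product of row $j$ of (6) with $W_j$ gives
$$M_{jj}G_{jj}=-\sum_{i\ne j}M_{ij}G_{ij}-\mathbb E[V_jH_j'(V_j)]\le\frac{\sigma^2}8\sum_{i\ne j}(G_{ii}+G_{jj})+\frac{\sigma^2}4 .$$
If the largest $G_{jj}$ exceeds $1$, this yields $G_{jj}-1\le M_{jj}\le n\sigma^2/4$ for that $j$. So all $G_{jj}$ equal $1+O(\sigma)$, and the same display gives $M_{jj}\le(1/4+o(1))\tau\sigma$ for all $j$.

By (7), it follows that $M_{ij}\le(5/4+o(1))\tau\sigma$. On the other hand, (4) gives $M_{ij}\ge G_{ij}+(\mu-o(1))\sigma$ for $i\neq j$. Since $\tau\le\mu/2$,

$$
G_{ij}\le-\mu\sigma/3\qquad(i\ne j). \tag{9}
$$

We also record that all entries of $M$ and $N$, and all $b_{jk}$, are $O(\sigma)$.

### B.3 No weight is large

We first show that each row of $G$ has at least $n/2$ entries of size $O(\sigma)$.

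From (9) and $\mathbf 1^{\mathsf T}G\mathbf 1\ge0$,

$$
\sum_{i\ne j}|G_{ij}|\le\operatorname{tr}G=(1+o(1))n. \tag{10}
$$

So there are an index $i_0$ and a set $I\not\ni i_0$ of at least $3n/4$ indices such that $|G_{li_0}|\le10/n$ for $l\in I$. For these $l$, Jensen's inequality in $\sqrt{V_l}$ gives $M_{i_0l}\ge c\sigma$.

For any $j$, equation (6) gives $(MG)_{i_0j}=O(\sigma)$. In this sum the terms $l=i_0$ and $l=j$ are $O(\sigma)$, and all the others are negative. Hence $\sum_{l\in I\setminus\{j\}}|G_{lj}|\le C$, which proves the claim.

Now put $\Lambda_j(s)=\sigma^2H_j''(\sigma^2s)/n$. By (3) and (9), these functions are uniformly bounded, uniformly Lipschitz, and at least $-o(1)$. By the claim, they are uniformly bounded below by a positive constant on any fixed compact subset of $(0,\infty)$.

In Lemma 2, $V_j^\theta/(\sigma^2G_{jj})$ is a variable of the form $T$, and $D^2/(2\nu)$ is of the form $U$. By (U1), the lemma applies with equal $\lambda_j$ and a constant $K$. It gives $mB_k\le CA_k\le C\sqrt{nB_k}$. Therefore

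$$
B_k\le\frac{Cn}{m^2},\qquad A_k\le\frac{Cn}m,\qquad \max_{j,k}x_{jk}\le\frac C{\sqrt n}. \tag{11}
$$

In particular $R_j=o(1)$, and both $V_j/\sigma^2$ and $V_j^\theta/\sigma^2$ tend to $1$ in $L^2$, uniformly.

### B.4 The encodings form a simplex

Since $|H_j''|\le Cn/\sigma^2$, Cauchy–Schwarz now gives $b_{jk}=\sigma^2H_j'(\sigma^2)+o(\sigma)$. Using $u\perp W_j$, we compute
$$\omega_j=\sum_ku_k^2b_{jk}+2\sigma^4\,\mathbb E\Big[H_j''(V_j)\Big(\sum_k(S_k-1)W_{jk}u_k\Big)^2\Big].$$
The last term is $O(n\sigma^2\max_kx_{jk})=o(\sigma)$. Thus $\omega_j-b_{jk}=o(\sigma)$, and by (6) every entry of $NG$ is $o(\sigma)$.

Write $P=N/\sigma$ and $t_{ij}=-nG_{ij}>0$ for $i\ne j$. Let $\psi(t)=2\mathbb E(Z-t/\tau)_+$, which is positive, Lipschitz and strictly decreasing. The matrix $P$ is positive semidefinite, with bounded nonnegative entries. It satisfies $P_{ij}=\psi(t_{ij})+o(1)$ for $i\ne j$, and

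$$
P_{ij}=\frac1n\sum_{l\ne j}P_{il}\,t_{lj}+o(1)\qquad\text{for all }i,j. \tag{12}
$$

**Most pairs.** Let $\langle\cdot\rangle$ denote the average over pairs $i\ne j$. By (10), $\langle t\rangle\le1+o(1)$. Averaging $P_{ij}\le(P_{ii}+P_{jj})/2$ and applying (12) on the diagonal gives $\langle\psi(t)\rangle\le\langle t\psi(t)\rangle+o(1)$. Together these imply
$$\big\langle(t-1)(\psi(1)-\psi(t))\big\rangle\le o(1).$$
The averaged quantity is nonnegative, and is at least $c_\delta|t-1|$ when $|t-1|\ge\delta$. So $\langle|t-1|\rangle=o(1)$.

**All pairs.** Write $P_{ij}=v_i\cdot v_j$. By Markov's inequality, there are an index $i_0$ and a set $I$ of $n-o(n)$ other indices with two properties:

- $\frac1n\sum_{i\ne l}|t_{il}-1|=o(1)$ for $l\in I\cup\{i_0\}$;
- $t_{li_0}=1+o(1)$ for $l\in I$.

By (12), $\|v_l\|^2=\psi(1)+o(1)$ for $l\in I\cup\{i_0\}$. Hence $\|v_l-v_{i_0}\|=o(1)$ for $l\in I$.

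Fix any $j$ and put $c_j=v_j\cdot v_{i_0}$. Then $\psi(t_{lj})=c_j+o(1)$ for $l\in I\setminus\{j\}$. Suppose $c_j\le\psi(1)-\delta$ for a fixed $\delta>0$. Then these $t_{lj}$ are at least $1$, so (12) at $(i_0,j)$ gives $c_j\ge\psi(1)-o(1)$, a contradiction. Thus $c_j\ge\psi(1)-o(1)$, and $t_{lj}\le1+o(1)$ for $l\in I\setminus\{j\}$.

By (8), $P_{jl}t_{lj}\le C$ for every $l\ne j$. So (12) at $(j,j)$ gives $\|v_j\|^2\le c_j+o(1)$, and
$$\|v_j-v_{i_0}\|^2\le\psi(1)-c_j+o(1)\le o(1).$$
All entries of $P$ therefore equal $\psi(1)+o(1)$. Hence $t_{ij}\to1$ uniformly, which proves Theorem 1(a).

### B.5 Every neuron is polysemantic

By (a) and (3), for all $j$,
$$H_j''(\sigma^2)=(1+o(1))q,\qquad q=\frac{n\varphi(1/\tau)}{2\tau\sigma^2}.$$
By (U2), Lemma 2 now applies with equal $\lambda_j$ and $K=1+o(1)$. It gives

$$
mB_k+\sum_jR_j\le(6+o(1))A_k. \tag{13}
$$

As $R_j\ge(1-o(1))/m$, we get $A_k>0$ and $2\sqrt{nB_k}\le(6+o(1))A_k$. This proves Theorem 1(b).

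Summing (13) over $k$, and using $\sum_kB_k=\sum_jR_j$, also gives

$$
\sum_jR_j\le(3+o(1))\,n/m. \tag{14}
$$

### B.6 No weight is small

**Derivatives along a rotation.** Replacing $S_a$ by $1$ in $V_i$ gives a variable independent of $S_a$. Subtracting the value of $H_i'$ at this variable and using (U2), we obtain
$$\mathbb E[(S_a-1)H_i'(V_i)]=(1+o(1))\,q\nu\sigma^2x_{ia}.$$
Define
$$\Gamma_{ia}=\frac{W_{ia}\,\mathbb E[(S_a-1)H_i'(V_i)]}{q\nu\sigma^2}=(1+o(1))W_{ia}^3 .$$

Row norms are constant along any rotation of the hidden layer. So $\dot V_i=\sigma^2\sum_a(S_a-1)\dot x_{ia}$, and likewise for $\ddot V_i$. The first derivative of $L$ is therefore $2q\nu\sigma^4\sum_{i,a}\Gamma_{ia}\dot W_{ia}$. Its vanishing for two-neuron rotations says

$$
\sum_i\Gamma_{ia}W_{ik}=\sum_i\Gamma_{ik}W_{ia}. \tag{15}
$$

By (U2), $\mathbb E[H_i''(V_i)\dot V_i^2]=(1+o(1))q\nu\sigma^4\sum_a\dot x_{ia}^2$. Substituting $\dot x=2W\dot W$ and $\ddot x=2\dot W^2+2W\ddot W$, the second-order condition becomes

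$$
0\le(3+o(1))\sum_{i,a}x_{ia}\dot W_{ia}^2+\sum_{i,a}\Gamma_{ia}\ddot W_{ia}. \tag{16}
$$

**Rotating a feature towards a neuron.** Fix $j,k$, and use the rotation generated by the skew-symmetric map $w\mapsto(w\cdot W_j)e_k-w_kW_j$. Put $g_i=G_{ij}-W_{ik}W_{jk}$. For $a\ne k$,
$$\dot W_{ik}=g_i,\qquad\dot W_{ia}=-W_{ik}W_{ja},\qquad\ddot W_{ik}=-g_jW_{ik},\qquad\ddot W_{ia}=-g_iW_{ja}.$$
Here $g_j=1+o(1)$, and $|g_i|\le2/n+|W_{ik}W_{jk}|$ for $i\ne j$.

By (11), $\sum_{i\ne j}x_{ik}g_i^2=o(1/m)$. By Cauchy–Schwarz,
$$\sum_ix_{ik}\sum_ax_{ia}x_{ja}\le\sum_ix_{ik}\sqrt{R_iR_j}\le\Big(B_kR_j\sum_iR_i\Big)^{1/2}.$$
Using (14), the first sum in (16) is thus at most

$$
(1+o(1))\Big(x_{jk}+\sqrt{3(n/m)B_kR_j}\Big)+o(1/m). \tag{17}
$$

By (15), the second sum in (16) equals

$$
-g_j\sum_i\Gamma_{ik}W_{ik}\;-\;\sum_iG_{ij}\sum_{a\ne k}\Gamma_{ia}W_{ja}\;+\;W_{jk}\sum_i\Gamma_{ik}g_i. \tag{18}
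$$

Define $\zeta\in\mathbb R^m$ by $\zeta_a=\frac1n\sum_iW_{ia}^3$. By (11),
$$\frac1n\sum_i|W_{ia}|^3\le\frac{\sqrt{A_aB_a}}n\le Cm^{-3/2}.$$
We use this bound and $\|W_j\|_1\le C\sqrt m$ to estimate the terms of (18).

- The first term is $-(1+o(1))B_k=-B_k+o(1/m)$.
- In the second term, $i=j$ contributes $-(1+o(1))R_j+o(x_{jk})$. By (a), the other indices contribute $\zeta\cdot W_j+O(R_j/n)+o(1/m)$.
- The third term is $O(x_{jk}^2+|W_{jk}|m^{-3/2}+x_{jk}B_k)=o(x_{jk})+o(1/m)$.

Insert these estimates and (17) into (16). Since
$$(3+o(1))\sqrt{3(n/m)B_kR_j}\le B_k+\Big(\frac{27n}{4m}+o(1)\Big)R_j,$$
we obtain
$$(3+o(1))\,x_{jk}\ge\Big(1-\frac{27n}{4m}-o(1)\Big)R_j-\zeta\cdot W_j-o(1/m).$$

We may assume that the right side of Theorem 1(c) is positive. The coefficient of $R_j$ is then positive, and $R_j\ge(1-o(1))/m$. So (c) holds for all $k$ whenever $|\zeta\cdot W_j|\le\varepsilon/m$.

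Finally, (a) gives $\|G\|_{\rm op}\le3$, so
$$\sum_j(\zeta\cdot W_j)^2\le3\|\zeta\|^2\le C/m^2 .$$
At most $C/\varepsilon^2$ features are therefore exceptional. This completes the proof of Theorem 1. ∎

## Appendix C. Loss computations for the tradeoff

Under Gaussian noise, a centered simplex of radius $r$ has loss $n\ell(r)$, where
$$\ell(r)=h(r^2,\sigma^2r^2)+(n-1)\sigma^2r^2f\Big(-\frac r{(n-1)\sigma},1\Big).$$
Let $\rho$ minimize $\ell$. Then $L_0=n\ell(\rho)\le n\ell(1)\le\tau^2/2+o(1)<0.08+o(1)$. Jensen's inequality gives, for any encoding of length $r$,

$$
|r^2-1|\le\sqrt{\mathbb E\,h(r^2,V)}+\sigma r, \tag{19}
$$

under either Gaussian noise or our noise. In particular $\rho\to1$.

Put $t_0=-\rho/((n-1)\sigma)\to-1/\tau$. Let $\alpha+\beta t$ be the tangent to $f(t,1)$ at $t_0$. Strict convexity gives $\alpha\le1/2-c$, and (4) gives $0<\beta\le\tau/4+o(1)<\mu$. Finally, put $\gamma_0=\frac\nu2f_{vv}(-1/\tau,1)=\gamma/\tau^2$.

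### C.1 One pair of features

For $T=\sum_aw_aS_a$ as in Lemma 6, let $\hat R=\sum_aw_a^2$ and
$$\Delta=\mathbb Ef(t,T)-\alpha-\beta t .$$
We claim that, for large $n$ and all real $t$:

- **(i)** $\Delta\ge c\hat R$;
- **(ii)** for each $\varepsilon>0$ there is $\delta>0$ such that $\Delta\ge(1-\varepsilon)\gamma_0\hat R$ whenever $\hat R\le\delta$.

Fix a small $\eta>0$. For $t\ge-\eta$, inequality (5) and $\mu\le\mathbb E|\sqrt TZ|\le1$ give $\Delta\ge1/2-\alpha-\eta\ge c$.

For $t<-\eta$, write
$$\Delta=[f(t,1)-\alpha-\beta t]+[\mathbb Ef(t,T)-f(t,1)].$$
Both brackets are nonnegative by convexity. The first is at least $c_\eta$ unless $|t-t_0|\le\eta$. In that remaining case, put $U=(T-1)^2/(\nu\hat R)$. Taylor's formula gives

$$
\mathbb Ef(t,T)-f(t,1)=\nu\hat R\;\mathbb E\Big[U\int_0^1(1-\theta)f_{vv}\big(t,1+\theta(T-1)\big)\,d\theta\Big]. \tag{20}
$$

Now (U1) proves (i). Taking $\eta$ and then $\delta$ small, (U2) proves (ii).

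### C.2 The lower bound

We may assume $L(W)-L_0\le\gamma n/(mp)=o(1)$. Put $r_j=\|W_j\|$ and $\hat R_j=R_j/r_j^4$. By (19), $r_j^2\in[2/3,4/3]$.

Apply C.1 with $t=G_{ij}/(\sigma r_j)$ and $T=V_j/(\sigma^2r_j^2)$, and call the resulting gap $\Delta_{ij}$. Since $h_{vv}$ is bounded, (1) gives
$$L\ge\sum_j\tilde\ell(r_j)+\beta\sigma\,\mathbf 1^{\mathsf T}Gr+\sum_j\Big(\sigma^2r_j^2\sum_{i\ne j}\Delta_{ij}-C\sigma^4\hat R_j\Big),$$
where
$$\tilde\ell(r)=h(r^2,\sigma^2r^2)+(n-1)\alpha\sigma^2r^2-\beta\sigma r^3 .$$

By tangency, $\tilde\ell(\rho)=\ell(\rho)$ and $\tilde\ell'(\rho)=0$. On the relevant interval, $\tilde\ell''=12r^2-4+o(1)\ge2$. So $\tilde\ell(r_j)\ge\ell(\rho)+(r_j-\rho)^2$.

With $y=r-\rho\mathbf 1$, completing the square gives
$$\beta\sigma\,\mathbf 1^{\mathsf T}Gr\ge-\frac{\beta\sigma}{4\rho}\,y^{\mathsf T}Gy\ge-\frac{\beta\sigma\operatorname{tr}G}{4\rho}\|y\|^2\ge-\frac12\|y\|^2 .$$
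Consequently,

$$
L-L_0\ge\frac12\|y\|^2+\sum_j\Big(\sigma^2r_j^2\sum_{i\ne j}\Delta_{ij}-C\sigma^4\hat R_j\Big). \tag{21}
$$

By (i), each summand is at least $c\hat R_j/n$. Hence $r_j\to1$ uniformly, and $\sum_j\hat R_j\le Cn^2/(mp)$.

Let $J=\{j:\hat R_j\le\delta\}$, with $\delta$ from (ii). Then $\sqrt p\,|J^c|=O(n^2/(m\sqrt p))=o(n)$. The constraint $\operatorname{poly}_k\le p$ gives
$$A_k\le\sqrt p\,\Big(\sum_{j\in J}x_{jk}^2\Big)^{1/2}+\sqrt p\sum_{j\notin J}x_{jk}.$$
Summing over $k$ and using Cauchy–Schwarz,
$$(1-o(1))n\le\Big(pm\sum_{j\in J}R_j\Big)^{1/2}+o(n).$$
Thus $\sum_{j\in J}\hat R_j\ge(1-o(1))n^2/(mp)$. By (ii) and (21),
$$L-L_0\ge(1-\varepsilon-o(1))\,\gamma n/(mp).$$
As $\varepsilon$ is arbitrary, this proves Theorem 3(a).

### C.3 The matching construction

Paley (1933) constructed a Hadamard matrix of order $s+1$ for every prime $s\equiv3\pmod4$. By the prime number theorem in arithmetic progressions, there is therefore a Hadamard order $d\le m/\lceil n/p\rceil$ with $d=(1-o(1))mp/n$. Since $m\ge2n$, we have $d\ge p$.

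Split the features into $\lceil n/p\rceil$ groups of size at most $p$. Give each group its own $d$ neurons, and assign its features distinct rows of the normalized Hadamard matrix. The resulting rows $O_j$ are orthonormal. With $\bar O$ their mean, set
$$W_j=\rho\sqrt{\tfrac n{n-1}}\,(O_j-\bar O).$$

This is a centered simplex of radius $\rho$. Since $\|\bar O\|^2=1/n$ and $\|\bar O\|_\infty\le d^{-1/2}$, we have $\|\bar O\|_4^4\le1/(nd)$. Hence $\hat R_j=(1+o(1))/d$. Equation (20), together with (U2) and the bound on $h_{vv}$, gives $L-L_0=(\gamma+o(1))/d$.

If $p=n$, the constraint on $\operatorname{poly}_k$ is automatic. If $p=o(n)$, centering changes each nonzero entry of $O$ by a relative amount at most $p/n$, and does not increase any column's Euclidean norm. So $\operatorname{poly}_k\le(1+o(1))p$. This proves Theorem 3(b). ∎

## Appendix D. Loss computations under other noise

### D.1 Proof of Proposition 4

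Let $\ell_0=\min_g[(g-1)^2+\sigma^2g]\le\sigma^2$. The minimum is attained at $g=1-\sigma^2/2$.

Take the simplex with rows proportional to $e_j-\mathbf 1/n$ and this squared radius. Its rows have $\ell_1$ norm at most $2$. Since $2b\tau<1$, no wrong output ever fires and no correct output is clipped. Its loss is $n\ell_0=o(1)$.

At any global minimizer, Jensen's inequality therefore gives $G_{jj}=1+o(1)$ and $G_{ij}\le o(1)$ for $i\neq j$. For each $j$, at most four indices have $G_{ij}<-1/2$. Otherwise the sum of five such rows would have squared norm at most $5+o(1)$ and inner product below $-5/2$ with $W_j$, contradicting Cauchy–Schwarz.

Without its ReLU, output $j$ would incur loss at least $\ell_0$ on input $j$. By symmetry of the noise, the ReLU saves $\mathbb E[s^2+2s]$, where $s=(X_j-G_{jj})_+$. Each $i\neq j$ with $G_{ij}\ge-1/2$ contributes interference at least
$$\mathbb E[(s+1/3)^2\mathbf 1\{s>0\}]\ge\tfrac13\mathbb E[s^2+2s].$$
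There are at least six such indices. So $L$ is at least $n\ell_0$ plus half of the total interference.

It follows that our simplex is optimal and that every minimizer has zero interference. This forces $G_{ij}\le-b\sigma\|W_j\|_1$ for all $i\ne j$. Summing and using $\mathbf 1^{\mathsf T}G\mathbf 1\ge0$ gives
$$(n-1)b\sigma\sum_j\|W_j\|_1\le\operatorname{tr}G=(1+o(1))n. \qquad ∎$$

### D.2 Proof of Proposition 5

Let $\mu_0=\sqrt{2/\pi}$. Since $\nu>0$, we have $\mu<\mu_0$. Choose $\theta\in(\mu/\mu_0,1)$.

**A code with two populations.** Give $\lfloor n/2\rfloor$ features one private neuron each. Encode the others, on $\lceil n/2\rceil$ further neurons, by an orthogonal matrix with entries $O(n^{-1/2})$, such as the discrete cosine matrix. Add one neuron with weight $\eta\sqrt\sigma$ on the first population and $-\theta\eta\sqrt\sigma$ on the second.

Then $\mathbb E|X_j|/\sigma$ tends to $\mu$ on the first population and to $\mu_0$ on the second. The $h$ terms total $O(n\sigma^2)$, so (5) gives
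$$\frac L{n^2\sigma^2}\le\frac12+\frac{\eta^2}4(1-\theta)(\mu-\theta\mu_0)+\eta^4+o(1).$$
For a small fixed $\eta$, we conclude that $\min L\le(1/2-c)n^2\sigma^2$.

**Spread-out codes cannot match it.** Let $W$ be a minimizer, with $r_j$ and $\hat R_j$ as in Appendix C. By (19) and Jensen's inequality,
$$\sum_j(r_j^2-1)^2+\sum_{i\ne j}(G_{ij})_+^2\le Cn^2\sigma^2=o(n).$$
So the entrywise positive part $G_+$ has operator norm at most $Cn\sigma$. For any vector $z$, the inequality $|z|^{\mathsf T}G|z|\ge0$ implies $z^{\mathsf T}Gz\le2|z|^{\mathsf T}G_+|z|$. Hence $\|G\|_{\rm op}\le Cn\sigma$.

Write $\mathbb E|X_j|=\sigma(\mu_0+y_j)$. Since $\operatorname{Var}(V_j/(\sigma^2r_j^2))=\nu\hat R_j$, we have $|y_j|\le|r_j-1|+(\nu\hat R_j)^{1/2}$. By (5) and completing the square,
$$
\begin{aligned}
L&\ge\tfrac12(n-1)\sigma^2\operatorname{tr}G+\sigma\,\mathbf 1^{\mathsf T}G(\mu_0\mathbf 1+y)-O(n\sigma)\\
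&\ge\big(\tfrac12-o(1)\big)n^2\sigma^2-Cn\sigma^2\|y\|^2 .
\end{aligned}
$$

Comparing with the upper bound gives $\|y\|^2\ge cn$, and so $\sum_j\hat R_j\ge cn$. We have $\hat R_j\le\max_kx_{jk}/r_j^2\le1$, and all but $o(n)$ of the $r_j$ are close to $1$. Thus at least $cn$ features have a weight of magnitude at least $c$.

A neuron carrying such a weight has $B_k\ge c^4$ and $A_k\le\|G\|_{\rm op}\le Cn\sigma$. Hence $\operatorname{poly}_k=O(n^2\sigma^2)=o(n)$. ∎
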